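# Complete scalarization beyond closed preference sets: efficiency and the local compactness of the polar cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Hernández proved that, for a closed preference set with transitive dominance which is compatible with a solid cone, the translates of one scalar function produce exactly the (approximate) solutions of a vector optimization problem. This covers weak efficiency, but not efficiency. We obtain such a representation for efficiency. If a closed convex cone in a separable Banach space is not a linear subspace and its polar cone is not locally compact, then the translates of one Lipschitz function produce exactly the efficient set of every problem with cone-compact image. For solid cones the same function also produces the approximate solutions, at every tolerance. In separable reflexive spaces the condition on the polar cone is necessary, half-spaces apart. We also treat general preference sets and, in finite dimension, definable problems.

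**Key words.** vector optimization, complete scalarization, efficiency, approximate efficiency, Gerstewitz function, polar cone

**Mathematics subject classification 2020.** 90C26, 90C29, 90C48, 46B40

## 1 Introduction

A scalarization replaces a vector problem by a family of scalar ones. Ideally, every scalar solution solves the vector problem, every vector solution arises in this way, and the family can be written down without knowing the solutions.

Flores-Bazán and Hernández [7, Theorem 4.16] (see also [8]) studied this question for solution concepts described by a set $S$. They reached all three goals, by means of the Gerstewitz function [10], when $S$ is closed, compatible with a solid cone, and dominance is transitive. The main example is weak efficiency. For efficiency, $S$ is in general not closed. Their representation is then indexed by the efficient set itself and does not cover approximate solutions.

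The difficulty is an old one. Wierzbicki [20] pointed out the conflict between representing an order and being strongly monotone. Accordingly, the usual continuous scalarizations identify efficient points through an additional test on the set of minimizers, such as uniqueness [19, 21], or they aim at weakly or properly efficient points; see [11] for recent results. Cones with possibly empty interior and general binary relations are treated in [6] and [12]. A pointwise test for approximate efficiency is given in [9]. Exact descriptions are also available if one adds order constraints [1], or chooses a monotone function according to the problem or the solution; see [2, 14].

We ask instead for one continuous function $g$, independent of the feasible set $K$, the objective $f:K\to Y$ and the tolerance $\varepsilon$, such that

$$E_S(\varepsilon q)=\bigcup_{a\in Y}E\big(g(f-a),K,\varepsilon\big). \tag{1}$$

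The left-hand side is the set of approximate solutions in a direction $q$. The right-hand side collects the $\varepsilon$-minimizers of the functions $x\mapsto g(f(x)-a)$.

Our main results, Theorems 5.2 and 5.4, concern efficiency for a closed convex cone $P$, not a subspace, in a separable Banach space. If the polar cone $P^*$ is not locally compact, one Lipschitz function satisfies (1) for all problems with $P$-compact image. This holds for all $\varepsilon\ge0$ if $P$ is solid, and for $\varepsilon=0$ otherwise. If the space is also reflexive and $P$ is not a half-space, the condition on $P^*$ is necessary. Thus such a function exists for the natural orders of $C[0,1]$ and $L^2[0,1]$, but not for that of $\mathbb R^2$. We are not aware of an earlier result of this kind. These are existence theorems, and we claim neither convexity of $g$ nor computational efficiency.

The paper is organized as follows. Section 2 formulates the problem and shows that our basic assumption on $S$ is necessary. Section 3 constructs the scalarizing functions. Section 4 develops the scalarization for general $S$. Section 5 contains the main results. Section 6 shows that the finite-dimensional obstruction disappears for compact definable problems.

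## 2 Preliminaries and formulation of the problem

Let $Y$ be a real normed space and $S\subsetneq Y$. We write $\mathcal C(A)$, $\operatorname{int}A$, $\operatorname{cl}A$ and $\partial A$ for the complement, interior, closure and boundary of $A\subseteq Y$, and put

$$D\doteq\mathcal C(-S),\qquad M\doteq\operatorname{cl}D\cup\{0\}.$$

Thus $y\notin S$ if and only if $-y\in D$.

An *instance* is a triple $(K,f,\varepsilon)$, where $K$ is a nonempty set, $f:K\to Y$ and $\varepsilon\geq0$. Following [7], $E_S(\varepsilon q)$ denotes the solution set of

$$(\mathcal P(\varepsilon q))\qquad\text{find }\bar x\in K:\quad f(x)-f(\bar x)\in-\varepsilon q+S\quad\forall\,x\in K,\ x\ne\bar x,$$

and $E_S\doteq E_S(0)$. For $h:K\to\mathbb R$, the set $E(h,K,\varepsilon)$ consists of those $\bar x\in K$ with $h(x)\ge h(\bar x)-\varepsilon$ for all $x\in K$, and $E(h,K)\doteq E(h,K,0)$.

The standing hypothesis of [7] is the following.

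**Assumption (A):** $P$ is a proper convex cone with nonempty interior, $0\in\partial S$ and $S+\operatorname{int}P\subseteq S$.

For $q\in\operatorname{int}P$, the Gerstewitz function of $B\subseteq Y$ is $\xi_{q,B}(y)\doteq\inf\{t\in\mathbb R:\ y\in tq+B-P\}$.

**Theorem 2.1** ([7, Theorem 4.16]). *Assume* (A) *and $E_S\neq\emptyset$.*

(a) *If $0\in S$ and $S+(\operatorname{cl}D\setminus D)\subseteq S$, then*
$$E_S=\bigcup_{x\in E_S}E(\xi_{q,f(x)-D}\circ f,K)\subseteq E(\xi_{q,f(E_S)-D}\circ f,K).$$

(b) *If $S$ is closed and $D+D\subseteq D$, then these three sets coincide and*
$$E_S(\varepsilon q)=\bigcup_{x\in K}E(\xi_{q,f(x)-D}\circ f,K,\varepsilon)\quad\forall\,\varepsilon\ge0. \tag{2}$$

We treat two settings at once. Unless one is specified, a statement holds in both.

- In the *solid case*, (A) holds, $q\in\operatorname{int}P$ is fixed, and every $\varepsilon\ge0$ is allowed.
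- In the *general case*, (A) is not required, only instances with $\varepsilon=0$ are considered, and $\varepsilon q$ means $0$.

A family $G$ of real functions on $Y$ is *exact* for an instance if $E_S(\varepsilon q)=\bigcup_{g\in G}E(g\circ f,K,\varepsilon)$. A single function is *exact* if the family of its translates is, that is, if (1) holds.

We call $g$ *strictly increasing* if $g(y+d)>g(y)$ for all $y\in Y$ and $d\in D$. We call it *nondecreasing* if $g(y+v)\ge g(y)$ for all $y\in Y$ and $v\in M$. A continuous strictly increasing function is nondecreasing.

**Assumption (H):** $0\in S$, $D+\operatorname{cl}D\subseteq D$, and there is a continuous strictly increasing function on $Y$.

The inclusion assumed in Theorem 2.1(a) is equivalent to $D+(\operatorname{cl}D\setminus D)\subseteq D$. So the first two conditions of (H) are the conditions of part (a) together with transitivity, $D+D\subseteq D$. The third then follows when $Y$ is separable (Lemma 3.2). None of the three can be avoided.

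**Proposition 2.2.** *If a family $G$ of continuous functions is exact for all instances with $\varepsilon=0$ and at most two feasible points, then its members are strictly increasing and* (H) *holds.*

*Proof.* A one-point instance shows that $G\ne\emptyset$. Let $K=\{1,2\}$, $f(1)=y$ and $f(2)=y+d$ with $d\in D$. Then $2\notin E_S$, so $g(y)<g(y+d)$ for all $g\in G$. In particular $0\notin D$.

Suppose that $d+v\notin D$ for some $d\in D$ and $v\in\operatorname{cl}D$. Take $f(1)=0$ and $f(2)=-d-v$. Then $1\in E_S$, whereas $g(-d-v)\le g(-d)<g(0)$ for all $g\in G$. This contradicts exactness. □

The first two conditions of (H) give

$$M+M\subseteq M,\qquad S+M\subseteq S,\qquad D\cap(-M)=\emptyset. \tag{3}$$

In the solid case, (A) gives $0\in\operatorname{cl}D$ and $D+\operatorname{int}P\subseteq D$. Hence $M+\operatorname{int}P\subseteq D$, and in particular $\operatorname{int}P\subseteq D$ and $P\subseteq M$.

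## 3 A class of nonlinear scalarizing functions

In this section we assume that $0\in S$ and $D+\operatorname{cl}D\subseteq D$. Let $\mathcal G$ be the class of continuous strictly increasing functions which, in the solid case, also satisfy

$$g(y+tq)=g(y)+t\quad\forall\,y\in Y,\ t\in\mathbb R. \tag{4}$$

Its members will be built from

$$\pi(y)\doteq\begin{cases}\inf\{t\in\mathbb R:\ y\in tq-M\}&\text{in the solid case,}\\ \operatorname{dist}(y,-M)&\text{in the general case.}\end{cases}$$

In the solid case $\pi$ satisfies (4). It equals $\xi_{q,-D}$, because $D+P\subseteq M$ and $M+tq\subseteq D$ for $t>0$.

**Lemma 3.1.** *The function $\pi$ is finite, subadditive, nondecreasing and $L$-Lipschitz for some $L>0$, and $\pi(0)=0$. Moreover, for some $\kappa>0$,*
$$\operatorname{dist}(y,-M)\le\kappa\max\{\pi(y),0\}\quad\forall\,y\in Y. \tag{5}$$
*In particular, $\{\pi\le0\}=-M$ and $\pi>0$ on $D$.*

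*Proof.* In the general case this follows from (3), with $L=\kappa=1$.

In the solid case choose $L$ so that $P$ contains the closed ball with center $q$ and radius $1/L$. Then $\pi(y)\le L\|y\|$. If $-tq\in M$ with $t>0$, then $0\in M+\operatorname{int}P\subseteq D$, which is false. Hence $\pi(0)=0$. Subadditivity and monotonicity follow from $M+M\subseteq M$. Subadditivity gives $\pi(y)\ge-\pi(-y)>-\infty$ and the Lipschitz bound. Finally, $y-tq\in-M$ for $t>\pi(y)$, which gives (5) with $\kappa=\|q\|$. □

**Lemma 3.2.** (a) *In the solid case every $g\in\mathcal G$ is $L$-Lipschitz, and $g(\cdot-a)=\xi_{q,a+B}$ for all $a\in Y$, where $B=\{g\le0\}$.*

(b) *If* (H) *holds, then $\mathcal G\ne\emptyset$.*

(c) *If $Y$ is separable, then $\mathcal G$ contains a Lipschitz function, and so* (H) *holds.*

*Proof.* (a): If $t>L\|y-y'\|$, then $y'+tq-y\in\operatorname{int}P\subseteq D$, so $g(y)<g(y')+t$. Note that this does not use continuity. The second assertion follows from $B-P=B$ and (4).

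(b): Only the solid case needs a proof. Let $u_0$ be continuous and strictly increasing. The map $t\mapsto u_0(y-tq)$ is continuous and strictly decreasing. It crosses the level $u_0(0)$, because $y-tq$ lies in $-\operatorname{int}P$ for large $t$ and in $\operatorname{int}P$ for large $-t$. Let $u(y)$ be the crossing point. Then $u$ satisfies (4) and is strictly increasing. It is continuous by the argument for (a).

(c): Let $(a_k)_{k\ge1}$ be dense in $Y$ and put $u(y)\doteq\sum_k2^{-k}[\pi(y-a_k)-\pi(-a_k)]$. This function is $L$-Lipschitz and satisfies (4) in the solid case. For $d\in D$, the continuous function $a\mapsto\pi(y+d-a)-\pi(y-a)$ is nonnegative. It is positive at $y$, hence at some $a_k$. Thus $u(y+d)>u(y)$. □

For an instance and a point $\bar x\in K$, put

$$I(\bar x)\doteq f(K)-f(\bar x)+\varepsilon q.$$

Since $\varepsilon q\in S$, we have $\bar x\in E_S(\varepsilon q)$ if and only if $I(\bar x)\subseteq S$. For $g\in\mathcal G$, $p\in Y$ and $a=f(\bar x)-p$, we also have

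$$\bar x\in E(g(f-a),K,\varepsilon)\iff g(p+c)\ge g(p)\quad\forall\,c\in I(\bar x). \tag{6}$$

The inequality $g(p+c)\ge g(p)$ forces $c\in S$. Therefore

$$E(g(f-a),K,\varepsilon)\subseteq E_S(\varepsilon q)\quad\forall\,g\in\mathcal G,\ a\in Y. \tag{7}$$

The opposite inclusion rests on the next lemma, which is in the tradition of Nachbin's monotone separation theorems [17, 16]. Its envelopes are of McShane type [15]. Summing countably many monotone functions is a standard device of utility theory [18]. Envelopes are combined with a given utility function in [3].

**Lemma 3.3.** *Assume* (H). *Let $A,Q\subseteq Y$ be nonempty sets such that*
$$\inf_{c\in A,\ p\in Q}\big[\pi(c-y)+\pi(y+d-p)\big]>0\quad\forall\,y\in Y,\ d\in D. \tag{8}$$
*Then there is $g\in\mathcal G$ with $g\ge0$ on $A$ and $g\le0$ on $Q$. It can be chosen Lipschitz if $Y$ is separable.*

*Proof.* Put $\varphi(y)\doteq-\inf_{c\in A}\pi(c-y)$ and $\psi(y)\doteq\inf_{p\in Q}\pi(y-p)$. By (8), both functions are finite and $\varphi(y)<\psi(y+d)$ for $d\in D$. Both are $L$-Lipschitz and nondecreasing, and they satisfy (4) in the solid case. Also $\varphi\ge0$ on $A$ and $\psi\le0$ on $Q$.

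Moreover $\varphi\le\psi$. In the general case $\varphi\le0\le\psi$, and in the solid case we take $d=tq$ and let $t\downarrow0$.

Fix $u\in\mathcal G$, enumerate the rationals as $(t_k)_{k\ge1}$, and set

$$h_k\doteq\max\{\varphi,\min\{\psi,u+t_k\}\},\qquad g\doteq\sum_{k\ge1}2^{-k}h_k.$$

Since $\varphi\le h_k\le\psi$, the series converges locally uniformly and $\varphi\le g\le\psi$. The function $g$ is continuous, is Lipschitz if $u$ is, and satisfies (4) in the solid case.

Given $y\in Y$ and $d\in D$, choose $k$ with

$$\varphi(y)-u(y+d)<t_k<\psi(y+d)-u(y).$$

Then

$$h_k(y)\le\max\{\varphi(y),u(y)+t_k\}<\min\{\psi(y+d),u(y+d)+t_k\}\le h_k(y+d).$$

All the $h_j$ are nondecreasing, so $g(y)<g(y+d)$. □

**Definition 3.4.** A set $F$ is *admissible* if it is closed, $0\in F\subseteq S$ and $F+M\subseteq F$.

The set $\{c:\ g(p+c)\ge g(p)\}$ is admissible for all $g\in\mathcal G$ and $p\in Y$. By (3), so are $M$ and $(C\cup\{0\})+M$ for every compact $C\subseteq S$.

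**Lemma 3.5.** *If $F$ is admissible, then $\inf_{c\in F}\pi(c+d)>0$ for all $d\in D$. Consequently* (8) *holds whenever $A-Q$ is contained in an admissible set.*

*Proof.* If the infimum were not positive, (5) would give $-d\in\operatorname{cl}(F+M)=F\subseteq S$, which is false. The second assertion follows from $\pi(c-y)+\pi(y+d-p)\ge\pi(c-p+d)$. □

To serve many solutions with one function, we need points which are far from being comparable.

**Assumption (W):** $\sup_{y\in Y}\operatorname{dist}(y,M\cup(-M))=+\infty$.

**Lemma 3.6.** *Assume* (W). *Given numbers $r_n>0$, there are $z_n\in Y$ with $\pi(z_n-z_m)\ge r_n$ whenever $n\ne m$.*

*Proof.* By (W) and (5), we can choose $z_n$ inductively so that both $\pi(z_n)$ and $\pi(-z_n)$ exceed $\sum_{m\le n}r_m+L\sum_{m<n}\|z_m\|$. For $m<n$, the Lipschitz bound gives $\pi(z_n-z_m)\ge r_n$ and $\pi(z_m-z_n)\ge r_m$. □

## 4 Scalarization of (approximate) solutions for general preference sets

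We first determine which solutions the whole class $\mathcal G$ reaches.

**Theorem 4.1.** *Assume* (H). *For every instance,*
$$\bigcup_{g\in\mathcal G}E(g\circ f,K,\varepsilon)=\{\bar x\in K:\ \operatorname{cl}(I(\bar x)+M)\subseteq S\}.$$
*Hence $\mathcal G$ is exact whenever $S$ or $f(K)+M$ is closed. If some family of continuous functions is exact for all instances with $\varepsilon=0$, then $S$ is closed.*

*Proof.* If $\bar x$ belongs to the left-hand side, then by (6) the set $I(\bar x)$ lies in an admissible set, and so does $\operatorname{cl}(I(\bar x)+M)$.

Conversely, if $\bar x$ belongs to the right-hand side, then $F\doteq\operatorname{cl}(I(\bar x)+M)\cup M$ is admissible. Lemmas 3.3 and 3.5, with $A=F$ and $Q=\{0\}$, give $g\in\mathcal G$ with $g\ge0=g(0)$ on $F$. By (6), $\bar x\in E(g(f-f(\bar x)),K,\varepsilon)$, and $g(\cdot-f(\bar x))\in\mathcal G$.

The second assertion follows from (3). For the last one, Proposition 2.2 shows that the family lies in the class $\mathcal G$ of the general case. Take $K=S$, $f$ the identity and $\bar x=0$. The formula gives $\operatorname{cl}S\subseteq S$. □

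When $S$ is not closed, some restriction on the instances is therefore unavoidable.

**Definition 4.2.** A class $\mathfrak P$ of instances is *countably controlled* if there are admissible sets $F_1,F_2,\dots$ with the following property: for every instance in $\mathfrak P$ and every $\bar x\in E_S(\varepsilon q)$, some $F_n$ contains $I(\bar x)$.

A set is *$M$-bounded* if it lies in the sum of $M$ and a bounded set. The next assumption holds in every finite-dimensional space.

**Assumption (R):** $Y$ is a reflexive Banach space, and $\operatorname{dist}(y_i,M)\to0$ for every weakly null sequence $(y_i)$.

**Theorem 4.3.** *Assume* (H), *and let $\mathfrak P$ be a class of instances.*

(a) *If $\mathfrak P$ is countably controlled, there are $g_n\in\mathcal G$ such that every instance in $\mathfrak P$ satisfies*
$$E_S(\varepsilon q)=\bigcup_{n}\bigcup_{x\in K}E\big(g_n(f-f(x)),K,\varepsilon\big).$$

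(b) *If, in addition,* (W) *holds and each image $f(K)$ is $M$-bounded, then one $g\in\mathcal G$ is exact for all instances in $\mathfrak P$.*

(c) *Assume* (R). *Let $\Lambda$ be a $\sigma$-compact metric space, and let $G:\Lambda\times Y\to\mathbb R$ be continuous with $G(\lambda,\cdot)\in\mathcal G$ for all $\lambda$. If the family $\{G(\lambda,\cdot-a):\lambda\in\Lambda,\ a\in Y\}$ is exact for all instances in $\mathfrak P$, then $\mathfrak P$ is countably controlled.*

*Proof.* (a): Apply Lemmas 3.3 and 3.5 with $A=F_n$ and $Q=\{0\}$. Then use (6) with $p=0$, and (7).

(b): The sets $F_n\cap\{c:\pi(-c)\le r\}$, with $n,r\in\mathbb N$, are admissible. They still control $\mathfrak P$, by $M$-boundedness. After renumbering, we may thus suppose that $\pi(-c)\le r_n$ on $F_n$.

Choose $z_n$ with $\pi(z_n-z_m)\ge r_n+1$ for $n\ne m$. Let $A\doteq\bigcup_n(z_n+F_n)$ and $Q\doteq\{z_n:n\in\mathbb N\}$. To check (8), fix $y$ and $d$, and put

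$$\alpha_n\doteq\inf_{c\in F_n}\pi(z_n+c-y),\qquad\beta_m\doteq\pi(y+d-z_m).$$

Then $\alpha_n+\beta_m\ge\inf_{c\in F_n}\pi(z_n-z_m+c+d)$. This is positive for $n=m$, by Lemma 3.5. It is at least $\pi(z_n-z_m)-r_n\ge1$ for $n\ne m$.

It follows that $(\alpha_n+\beta_n)+(\alpha_m+\beta_m)\ge2$ for $n\ne m$. So $\alpha_n+\beta_n<1$ for at most one $n$, and (8) holds. Lemma 3.3 gives $g\in\mathcal G$ with $g(z_n+c)\ge0\ge g(z_n)$ for all $n$ and $c\in F_n$. Now (6) and (7) give (1).

(c): Write $\Lambda$ as an increasing union of nonempty compact sets $\Lambda_n$, and put

$$F_n\doteq\{c:\ G(\lambda,p+c)\ge G(\lambda,p)\text{ for some }\lambda\in\Lambda_n,\ \|p\|\le n\}.$$

By (6), each $I(\bar x)$ with $\bar x\in E_S(\varepsilon q)$ lies in some $F_n$. Since $F_n$ is a union of admissible sets, it only remains to show that it is closed.

Let $\lambda_i\to\lambda$, and let $y_i\to y$ weakly. By (R) there are norm-null sequences $(b_i)$ and $(b_i')$ with $y_i-y-b_i\in M$ and $y+b_i'-y_i\in M$. Hence

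$$G(\lambda_i,y+b_i)\le G(\lambda_i,y_i)\le G(\lambda_i,y+b_i'),$$

and so $G(\lambda_i,y_i)\to G(\lambda,y)$. Closedness now follows from the compactness of $\Lambda_n$ and the weak sequential compactness of closed balls. □

**Remark 4.4.** Part (a) contains formula (2). Under the hypotheses of Theorem 2.1(b), $D$ is open, so $D+\operatorname{cl}D\subseteq D+D\subseteq D$ and $\pi<0$ on $-D$. By subadditivity $\pi\in\mathcal G$, and (H) holds. The single admissible set $S$ controls all instances. In Lemma 3.3 with $A=S$ and $Q=\{0\}$, the choice $c=y-\pi(y)q\in S$ shows that $\varphi=\psi=\pi$. The construction therefore returns $\xi_{q,-D}$.

For a fixed problem, we can now say when one scalar problem suffices and when the translates of one function suffice.

**Corollary 4.5.** *Assume* (H), *and let $f(K)$ be compact.*

(a) *$E_S=E(g\circ f,K)$ for some $g\in\mathcal G$ if and only if $f(E_S)$ is closed.*

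(b) *Under* (W) *and* (R), *some $g\in\mathcal G$ is exact for $(K,f,0)$ if and only if $f(E_S)$ is an $F_\sigma$ set.*

*Proof.* (a): Necessity follows from continuity. For sufficiency, note that $E_S\ne\emptyset$ by (7) and compactness. The set $f(K)-f(E_S)$ is a compact subset of $S$. Apply Lemmas 3.3 and 3.5 with $A=f(K)$ and $Q=f(E_S)$, and then (7).

(b): If $f(E_S)=\bigcup_nQ_n$ with $Q_n$ compact and nonempty, the sets $f(K)-Q_n+M$ control the instance, and Theorem 4.3(b) applies. Conversely, Theorem 4.3(c) provides controlling sets $F_n$, and $f(E_S)=\bigcup_n\{z\in f(K):\ f(K)-z\subseteq F_n\}$. □

The necessity in the next result is the usual argument that a hemicompact metric space is locally compact.

**Proposition 4.6.** *Assume* (H). *If the class of instances with compact image and $\varepsilon=0$ is countably controlled, then $S$ is locally closed. Conversely, if $\dim Y<\infty$ and $S$ is locally closed, then the class of all instances with compact image is countably controlled.*

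*Proof.* Let $(F_n)$ be a controlling sequence. Suppose that some $s\in S$ is the center of no closed ball of positive radius which meets $S$ in a closed set. Since $F_n$ is closed and contained in $S$, there is $y_n\in S\setminus F_n$ with $\|y_n-s\|\le1/n$. Take $K=\{0,s,y_1,y_2,\dots\}$ and $f$ the identity. Then $K$ is compact and $0\in E_S$, but $I(0)=K$ lies in no $F_n$, a contradiction.

For the converse, $S$ is locally compact and $\sigma$-compact. So there are compact sets $C_n\subseteq S$ such that every compact subset of $S$ lies in one of them. Take $F_n=(C_n\cup\{0\})+M$. □

The $F_\sigma$ condition can fail even for smooth data.

**Example 4.7.** Let $\Gamma$ be the middle-thirds Cantor set. Let $\chi\ge0$ be a $C^\infty$ function which is positive exactly on the gaps of even generation. Take $K=[0,1]$ and

$$f(x)=\Big(x,\,-\int_0^x\chi(t)\,dt\Big),\qquad S=\mathcal C(-\mathbb R^2_+)\cup\{0\}.$$

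A point $x>0$ is efficient if and only if every interval $]x',x[$ meets a gap of even generation. An open interval meeting $\Gamma$ contains gaps of all large generations. Hence $E_S\cap\Gamma=\Gamma\setminus\Gamma_0$, where $\Gamma_0$ consists of the right endpoints of the gaps of odd generation. Since $\Gamma_0$ is countable and dense in $\Gamma$, Baire's theorem shows that $E_S$ is not $F_\sigma$.

On the other hand, if $\Lambda$ is a $\sigma$-compact metric space and $H:\Lambda\times K\to\mathbb R$ is continuous, then $\bigcup_\lambda E(H(\lambda,\cdot),K)$ is $F_\sigma$. No such family of scalar problems, monotone or not, produces $E_S$.

## 5 Complete scalarization of efficiency by one function

Throughout this section, $Y$ is a separable Banach space and $P$ is a closed convex cone which is not a linear subspace. We take

$$S=\mathcal C(-P)\cup l(P),\qquad l(P)\doteq P\cap(-P),$$

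so that $E_S$ is the efficient set. Then $D=P\setminus l(P)$ and $M=P$, and (H) holds by Lemma 3.2(c). If $\operatorname{int}P\ne\emptyset$, then (A) holds and we work in the solid case unless stated otherwise. If not, we work in the general case.

If $P$ is not a half-space, then $l(P)$ has codimension at least two, so $Y\setminus l(P)$ is connected. Its disjoint nonempty subsets $D$ and $-D$ are relatively closed. Hence they do not cover it, and $D$ is not open. Consequently,

$$P\text{ is not a half-space}\ \Longrightarrow\ \text{(W) holds and }D\cap\partial P\ne\emptyset. \tag{9}$$

Following [14], a set is *$P$-compact* if each of its covers by open sets $O$ with $O+P\subseteq O$ has a finite subcover. Compact sets are $P$-compact. So is $f(K)$ when $K$ is compact and $f$ is $P$-lower semicontinuous.

Let $P^*\doteq\{y^*\in Y^*:\ y^*\ge0\text{ on }P\}$. Its local compactness always refers to the norm topology, and means that $\{y^*\in P^*:\|y^*\|\le1\}$ is compact.

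### 5.1 The case of a polar cone which is not locally compact

The function $\pi$ is now sublinear. By the Hahn–Banach theorem, $\pi(y)=\max_{y^*\in B^*}\langle y^*,y\rangle$, where

$$B^*\doteq\begin{cases}\{y^*\in P^*:\ \langle y^*,q\rangle=1\}&\text{in the solid case,}\\ \{y^*\in P^*:\ \|y^*\|\le1\}&\text{in the general case.}\end{cases}$$

The elements of $B^*$ have norm at most $L$.

**Lemma 5.1.** *Suppose that $P^*$ is not locally compact. Then there is $\rho>0$ with the following property. For every finite-dimensional subspace $V\subseteq Y^*$ there is a sequence $(w_n)$ in $Y$, annihilated by $V$, such that $\|w_n\|\le\rho$ and $\pi(w_n-w_m)\ge2$ whenever $n\ne m$.*

*Proof.* The closed bounded set $B^*$ is not compact. In the solid case this is because $[0,\|q\|]\,B^*$ contains $\{y^*\in P^*:\|y^*\|\le1\}$. Thus $B^*$ is not totally bounded. So there is $\theta>0$ such that every finite-dimensional subspace $V'\subseteq Y^*$ is at distance greater than $\theta$ from some $e^*\in B^*$. This distance equals the norm of the restriction of $e^*$ to the common kernel of $V'$.

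We can therefore choose inductively $e_n^*\in B^*$ and unit vectors $e_n$ such that $\langle e_n^*,e_n\rangle>\theta$ and $e_n$ is annihilated by $V$ and by $e_1^*,\dots,e_{n-1}^*$.

The numbers $\langle e_n^*,e_m\rangle$, $m<n$, lie in $[-L,L]$. By Ramsey's theorem for pairs, after passing to a subsequence they all lie in one interval of length $\theta/2$. Put

$$w_n\doteq\frac4\theta(e_{2n}-e_{2n+1}),\qquad\rho\doteq\frac8\theta.$$

Then $\langle e_{2n}^*,w_n\rangle>4$. Also $\langle e_{2n}^*,w_m\rangle=0$ for $m>n$, and $|\langle e_{2n}^*,w_m\rangle|\le2$ for $m<n$. Hence $\pi(w_n-w_m)\ge\langle e_{2n}^*,w_n-w_m\rangle\ge2$ for $n\ne m$. □

Theorem 4.3(b) cannot give the next result, because the compact instances are not countably controlled here (see the proof of Theorem 5.3). We replace the sequence $(z_n)$ of that theorem by points indexed by $\mathbb N^{\mathbb N}$. They are arranged along a tree, in the manner of the Lusin schemes of descriptive set theory [13].

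**Theorem 5.2.** *Let $Y$ be a separable Banach space, and let $P$ be a closed convex cone, not a linear subspace, such that $P^*$ is not locally compact. Then there is a Lipschitz, strictly increasing function $g:Y\to\mathbb R$ such that*
$$E_S=\bigcup_{a\in Y}E(g(f-a),K)$$
*for every $f:K\to Y$ with $P$-compact image. If $q\in\operatorname{int}P$, one can take $g=\xi_{q,B}$ for a set $B\subseteq Y$ such that, for all these $f$,*
$$E_S(\varepsilon q)=\bigcup_{a\in Y}E(\xi_{q,a+B}\circ f,K,\varepsilon)\quad\forall\,\varepsilon\ge0.$$

*Proof.* *Step 1: open covers of $S$.* Choose elements $y_1^*,y_2^*,\dots$ of $B^*$ attaining $\pi$ at the points of a dense sequence. Since $B^*$ is bounded, $\pi=\sup_iy_i^*$. For $\tau>0$ and $N\in\mathbb N=\{1,2,\dots\}$, put

$$O(\tau,N)\doteq\{c:\ \pi(-c)<\tau\}\cup\Big\{c:\ \max_{i\le N}\langle y_i^*,c\rangle>\frac1N\Big\}.$$

These sets are open, stable under addition of $P$, and increasing in $N$. For fixed $\tau$ they cover $S$. Indeed, a point $c\in S$ either satisfies $\pi(c)>0$, or lies in $l(P)$ and then satisfies $\pi(-c)\le0$.

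Let $(w_n^N)_n$ be given by Lemma 5.1 for the span of $y_1^*,\dots,y_N^*$. For $c\in O(\tau,N)$, $n\ne m$ and $d\in D$, we have

$$\pi\big(\tau(w_n^N-w_m^N)+c\big)\ge\min\{\tau,1/N\}, \tag{10}$$
$$\pi(c+d)\ge\min\{\pi(d)-\tau,1/N\}. \tag{11}$$

If $\pi(-c)<\tau$, both inequalities follow from $\pi(z+c)\ge\pi(z)-\pi(-c)$. Otherwise $\langle y_i^*,c\rangle>1/N$ for some $i\le N$, and both follow from $\pi\ge y_i^*$.

*Step 2: the points $p_\nu$ and the sets $C_\nu$.* The polar of a half-space is a ray, so $P$ is not a half-space. By (9) and Lemma 3.6, there are $z_n$ with

$$\pi(z_n-z_m)\ge n+4L\rho+1\quad(n\ne m).$$

Let $\eta\doteq\min\{1/2,\,1/(8L\rho)\}$. For $\nu\in\mathbb N^{\mathbb N}$ define

$$\gamma_0\doteq2,\qquad\tau_1\doteq1,\qquad\gamma_k\doteq\min\{\tau_k,1/\nu_k\},\qquad\tau_{k+1}\doteq\eta\gamma_k\quad(k\ge1).$$

Both $\gamma_k$ and $\tau_{k+1}$ depend only on $\nu_1,\dots,\nu_k$, and $\tau_{k+1}\le\tau_k/2$. Put

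$$p_\nu\doteq z_{\nu_1}+\sum_{j\ge1}\tau_j\,w^{\nu_j}_{\nu_{j+1}},\qquad C_\nu\doteq\{c:\ \pi(-c)\le\nu_1\}\cap\bigcap_{k\ge1}O(\tau_k,\nu_k).$$

The series converges because $Y$ is complete. For each $k\geq 0$, its tail over $j>k$ has norm at most $2\rho\tau_{k+1}$. Note that $0\in C_\nu$.

Suppose that $\nu$ and $\mu$ share their first $k\ge0$ entries and $\nu_{k+1}\ne\mu_{k+1}$. We claim that

$$\pi(p_\nu+c-p_\mu)\ge\gamma_k/2\quad\forall\,c\in C_\nu. \tag{12}$$

For $k=0$, the left-hand side is at least $\pi(z_{\nu_1}-z_{\mu_1})-\nu_1-4L\rho\ge1$. For $k\ge1$, the initial points and the terms with $j<k$ cancel, so

$$\big\|p_\nu-p_\mu-\tau_k\big(w^{\nu_k}_{\nu_{k+1}}-w^{\nu_k}_{\mu_{k+1}}\big)\big\|\le4\rho\tau_{k+1}\le\frac{\gamma_k}{2L}.$$

Together with (10), this gives (12).

*Step 3: separation.* We verify (8) for $A\doteq\bigcup_\nu(p_\nu+C_\nu)$ and $Q\doteq\{p_\nu:\nu\in\mathbb N^{\mathbb N}\}$. Fix $y\in Y$ and $d\in D$, and put

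$$\Delta(\nu,\mu)\doteq\inf_{c\in C_\nu}\pi(p_\nu+c-y)+\pi(y+d-p_\mu).$$

This number is finite because $\pi(-c)\le\nu_1$ on $C_\nu$. By subadditivity,

$$\Delta(\nu,\mu)\ge\inf_{c\in C_\nu}\pi(p_\nu-p_\mu+c+d). \tag{13}$$

In the situation of (12), monotonicity therefore gives $\Delta(\nu,\mu)\ge\gamma_k/2$.

If (8) fails, there are $\nu^i,\mu^i$ with $\Delta(\nu^i,\mu^i)<1/i$. We show by induction that, for each $k$, one word of length $k$ is an initial segment of both $\nu^i$ and $\mu^i$ for all large $i$.

This is trivial for $k=0$. Suppose it holds for $k$, and let $\gamma_k$ be the number determined by that word. For large $i$ we have $\Delta(\nu^i,\mu^i)<\gamma_k/2$, and hence $\nu^i_{k+1}=\mu^i_{k+1}$. If this common entry differed for two such indices $i$ and $j$, we would obtain

$$\gamma_k\le\Delta(\nu^i,\mu^j)+\Delta(\nu^j,\mu^i)=\Delta(\nu^i,\mu^i)+\Delta(\nu^j,\mu^j)<\gamma_k.$$

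The equality holds because $\Delta$ is the sum of a function of $\nu$ and a function of $\mu$. This contradiction completes the induction.

Sequences sharing $k+1$ initial entries satisfy $\|p_\nu-p_\mu\|\le4\rho\,2^{-k}$. Hence $p_{\nu^i}-p_{\mu^i}\to0$. Since $\pi(d)>0$, we can fix $k\geq1$ with $2^{1-k}\le\pi(d)/2$. Let $N$ be the eventual value of $\nu_k^i$. By (11), (13) and $\tau_k\le2^{1-k}$,

$$\liminf_{i\to\infty}\Delta(\nu^i,\mu^i)\ge\min\{\pi(d)/2,\,1/N\}>0,$$

a contradiction. So (8) holds, and Lemma 3.3 gives a Lipschitz function $g\in\mathcal G$ with

$$g(p_\nu+c)\ge0\ge g(p_\nu)\quad\forall\,\nu\in\mathbb N^{\mathbb N},\ c\in C_\nu. \tag{14}$$

*Step 4: exactness.* Let $f(K)$ be $P$-compact and $\bar x\in E_S(\varepsilon q)$. Then $I(\bar x)$ is a $P$-compact subset of $S$.

The sets $\{c:\pi(-c)<N\}\cap O(1,N)$ are open, stable under addition of $P$, increasing in $N$, and cover $S$. So one of them contains $I(\bar x)$; call its index $\nu_1$. Once $\nu_1,\dots,\nu_{k-1}$ are chosen, $\tau_k$ is determined, and in the same way we choose $\nu_k$ with $I(\bar x)\subseteq O(\tau_k,\nu_k)$.

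Thus $I(\bar x)\subseteq C_\nu$. By (14) and (6), $\bar x\in E(g(f-a),K,\varepsilon)$ for $a=f(\bar x)-p_\nu$. The reverse inclusion is (7). In the solid case, Lemma 3.2(a) gives the stated form of $g$. □

### 5.2 The locally compact case and the characterization

**Theorem 5.3.** *Suppose that* (R) *holds and $P$ is not a half-space. Then no continuous function is exact for all instances with compact image and $\varepsilon=0$.*

*Proof.* We work in the general case. By (9) there is $b\in D\cap\partial P$. For $t>0$, the points $-tb$ belong to $\operatorname{cl}S\setminus S$, and they tend to $0\in S$ as $t\downarrow0$. So $S$ is not locally closed. By Proposition 4.6, the class in question is not countably controlled.

An exact continuous function would belong to $\mathcal G$, by Proposition 2.2. Theorem 4.3(c), with $\Lambda$ a single point, would then give countable control, a contradiction. □

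Theorems 5.2 and 5.3 combine into the following characterization.

**Theorem 5.4.** *Let $Y$ be a separable reflexive Banach space, $P$ a closed convex cone which is not a linear subspace, and $S=\mathcal C(-P)\cup l(P)$. The following assertions are equivalent:*

(a) *$P$ is a half-space, or $P^*$ is not locally compact;*

(b) *some Lipschitz function $g\in\mathcal G$ satisfies* (1) *for all instances with $P$-compact image;*

(c) *some continuous function satisfies* (1) *for all instances with compact image and $\varepsilon=0$.*

*Proof.* (a) $\Rightarrow$ (b): If $P=\{y^*\ge0\}$, take $g=y^*/\langle y^*,q\rangle$. Otherwise apply Theorem 5.2.

(b) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a): We have $\operatorname{dist}(y,P)=\max\{-\langle y^*,y\rangle:\ y^*\in P^*,\ \|y^*\|\le1\}$. A weakly null sequence tends to zero uniformly on norm-compact subsets of $Y^*$. So (R) holds if $P^*$ is locally compact, and then $P$ is a half-space by Theorem 5.3. □

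**Corollary 5.5.** *The conclusions of Theorem 5.2 hold for every closed normal convex cone $P\ne\{0\}$ in an infinite-dimensional separable Banach space. This includes the nonnegative cones of $C[0,1]$, $c_0$, $\ell^p$ and $L^p[0,1]$, $1\le p<\infty$. They fail for $\mathbb R^m_+$ when $m\ge2$.*

*Proof.* A normal cone is pointed, and $P^*-P^*=Y^*$ by Krein's theorem. If $P^*$ were locally compact, $Y^*$ would be $\sigma$-compact, hence finite-dimensional. The last assertion follows from Theorem 5.3. □

None of the three main hypotheses of Theorem 5.2 can be omitted.

**Example 5.6.** (i) Infinite dimension cannot replace the condition on $P^*$. Let $P$ be the cone of nonnegative functions in the Sobolev space $H^1(0,1)$. Weakly null sequences converge uniformly to zero, and $\operatorname{dist}(y,P)\le\|y\|_\infty$. So (R) holds and Theorem 5.3 applies.

(ii) Completeness is needed. The space of finitely supported sequences, with the supremum norm and the natural order, is $\sigma$-compact. Example 4.7, placed in the first two coordinates, admits no exact continuous function.

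(iii) Separability is needed. In $\ell^\infty(\omega_1)$, the indicator functions of the initial segments of $\omega_1$ form an uncountable well-ordered chain. No real function is strictly increasing along it, so Proposition 2.2 applies.

**Remark 5.7.** Theorem 5.2 differs from (2) in two respects: the image is restricted, and the reference points range over $Y$ instead of $f(K)$. Some restriction on the image is forced by Theorem 4.1. As for the reference points, suppose that $g$ is continuous, $f(K)$ is compact and $E_S=\bigcup_{a\in f(K)}E(g(f-a),K)$. Then $f(E_S)$ is closed, which is false in general by Example 4.7.

## 6 Definable problems in finite dimension

In finite dimension, countable control is recovered for definable data. We use the structure $\mathbb R_{\mathrm{an},\exp}$, whose definable sets include all semialgebraic sets and all bounded subanalytic sets. We need two facts from [4, 5].

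- Every definable set is a finite union of locally closed definable sets.
- Every definable real function on a half-line $[t_0,+\infty[$ is eventually bounded above by some iterate $\exp_k$ of the exponential.

**Corollary 6.1.** *Let $Y=\mathbb R^m$ with the Euclidean norm, and let $S$ be definable and satisfy* (H) *and* (W). *Then one $g\in\mathcal G$ is exact for all instances such that $f(K)$ is definable and $M$-bounded and $f(K)+M$ is closed. These include all instances with compact definable image.*

*Proof.* By Theorem 4.3(b), it suffices to prove countable control. Write $-D$ as a finite union of locally closed definable sets $Z^i$. With the convention $\operatorname{dist}(z,\emptyset)=+\infty$, put

$$Z_t\doteq\bigcup_i\{z\in\operatorname{cl}Z^i:\ \|z\|\le t,\ \operatorname{dist}(z,\operatorname{cl}Z^i\setminus Z^i)\ge1/t\}\qquad(t\ge1).$$

This is an increasing definable family of compact sets with union $-D$. Fix an integer $j_0$ with $Z_{j_0}\ne\emptyset$. The sets

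$$F_k\doteq M\cup\{y:\ \operatorname{dist}(y+M,Z_j)\ge1/\exp_k(j)\text{ for all integers }j\ge j_0\}$$

are closed, stable under addition of $M$ and disjoint from $-D$. Hence they are admissible.

Take an instance as in the statement and $\bar x\in E_S(\varepsilon q)$. The set $I(\bar x)+M$ is closed, definable and contained in $S$. So $\delta(t)\doteq\operatorname{dist}(I(\bar x)+M,Z_t)$ is positive and definable for $t\ge j_0$. For some $k$ we have $1/\delta(j)\le\exp_k(j)$ for all large integers $j$. After increasing $k$, this holds for all integers $j\ge j_0$. Thus $I(\bar x)\subseteq F_k$. □
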